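# Finite-time averaging with fixed weights on networks with a small central clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao and Boyd characterized the linear iterations that compute an average over a network, and found the fastest symmetric one. We solve the nonsymmetric problem on a class of networks in which all but a few edges may be bridges. Suppose that a network with $n$ nodes contains a five-node clique, and that after two of its nodes are removed, the rest of the network splits into three connected sets, each with one clique node and at most $n/2$ nodes. Then every stable spectrum can be assigned by real weights. In particular, one fixed weight matrix computes the exact average in $n-1$ steps, without memory. A triangle suffices if it splits the network evenly.

We also prove a necessary condition for spectrum assignment on any connected network. The two conditions coincide for complete graphs with attached trees, provided that at least two nodes of the complete graph have nothing attached. As a consequence of the sufficient condition, every connected network with at least five nodes and maximum degree $\Delta$ admits exact averaging after at most $\Delta+8$ edges are added. We prove that the weights exist, but do not bound their size.

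**Keywords:** Distributed consensus; Finite-time convergence; Spectral radius; Inverse eigenvalue problem; Topological degree

## 1. Introduction

Let $\mathcal G$ be a connected undirected graph with $n$ nodes, each of which stores one real number. Let $\mathcal S$ be the set of real $n\times n$ matrices whose off-diagonal entries vanish outside the edges of $\mathcal G$. For $W\in\mathcal S$, the iteration

$$x(t+1)=Wx(t)$$

needs communication only between neighbors. Write $J=\mathbf 1\mathbf 1^T/n$. Xiao and Boyd [14, Theorem 1] proved that $W^t\to J$ if and only if

$$\mathbf 1^TW=\mathbf 1^T,\qquad W\mathbf 1=\mathbf 1,\qquad \rho(W-J)<1, \tag{1}$$

where $\rho$ is the spectral radius. We call such a matrix *convergent*. They also showed that its asymptotic convergence factor is $r_{\rm asym}(W)=\rho(W-J)$.

Minimizing this factor is the *fastest distributed linear averaging* (FDLA) problem. Over symmetric matrices it is a semidefinite program [14]. The general problem is nonconvex, and Kim, Gu and Postlethwaite [9] developed numerical methods for it.

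A *bridge* is an edge that lies on no cycle. The two equations in (1) force the weights on a bridge to be symmetric, so on a tree the semidefinite program already gives the optimum. On a path, the convergence time is at least of order $n^2$, even for smooth nonlinear updates [11].

Faster convergence is known under other rules. With additional memory at every node, one can average in linear time [10] or in finitely many steps [13]. Time-varying weights give finite-time averaging on every connected graph; see [8]. Asymmetric weights speed up consensus on lattices when a weighted average is acceptable [7]. A single matrix gives the exact average on de Bruijn graphs [3].

We keep the original model, with one real number per node and one fixed matrix. We show that the optimal factor can be zero on networks that differ from a tree by only a few edges, even when the attached trees have arbitrary shape and unbounded size. To our knowledge, neither this result nor the matching threshold below was known.

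### 1.1. Spectrum assignment problem

A *stable list* consists of $n-1$ numbers in the open unit disk, and is closed under complex conjugation, counting multiplicity. By (1), the eigenvalues of a convergent matrix are $1$ and a stable list. We call $\mathcal G$ *assignable* if every stable list occurs in this way for some convergent $W\in\mathcal S$.

If the list consists of zeros, then $W$ is nilpotent on the invariant subspace $\mathbf 1^\perp$, which has dimension $n-1$. Hence

$$r_{\rm asym}(W)=0,\qquad W^{n-1}=J. \tag{2}$$

Assignability therefore determines the optimal value of the FDLA problem, and shows that it is attained.

The difficulty is that the weights must be real. Friedland [6] proved that if all principal minors of a matrix $B$ are nonzero, then $\operatorname{diag}(w)B$ can be given any spectrum by a complex vector $w$. This solves the complex version of our problem on every tree, whereas real weights on a tree give only real eigenvalues.

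We use Friedland's condition to obtain a proper map. We study that map at widely separated weights, an idea that goes back to Fisher and Fuller [5]. Eremenko and Gabrielov [4] computed degrees of real pole placement maps by a related count. What is new here is a choice of clique weights with suitable minors, and a way to isolate a single solution in the count.

### 1.2. Outline

Section 2 states the assignment conditions. Section 3 proves the sufficient condition. Section 4 proves the necessary condition, and bounds the convergence factor when a long path is attached to a network. Section 5 gives examples. Section 6 treats well-connected cores, the addition of edges, and memory at a single node.

## 2. Assignment conditions

A set of nodes is *connected* if it induces a connected subgraph.

**Theorem 1.** *The graph $\mathcal G$ is assignable if either of the following conditions holds.*

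*(a) It contains a triangle $\{a,b,z\}$, and the nodes other than $z$ can be partitioned into two connected sets, containing $a$ and $b$ respectively, each with at most $n/2$ nodes.*

*(b) It contains a clique $\{a,b,c,y,z\}$, and the nodes other than $y,z$ can be partitioned into three connected sets, containing $a$, $b$ and $c$ respectively, each with at most $n/2$ nodes.*

*In particular, some convergent $W\in\mathcal S$ satisfies (2). The weights can be taken symmetric on all edges outside the triangle or clique.*

A *bridge tree* is a subtree of $\mathcal G$ all of whose edges are bridges of $\mathcal G$.

**Theorem 2.** *Let $T$ be a bridge tree with $p$ nodes, and suppose that deleting these nodes leaves $q$ components. Then a convergent $W\in\mathcal S$ has at most $n-p-q$ eigenvalues with positive imaginary part, counted with multiplicity. Consequently, if $\mathcal G$ is assignable, then*

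$$p+q\le\lfloor n/2\rfloor+1. \tag{3}$$

We say that $\mathcal G$ has *core* $\mathcal H$ if it is obtained by identifying each node of $\mathcal H$ with the root of a tree, these trees being disjoint. The size of a tree includes its root. A node of $\mathcal H$ is *free* if its tree has size one.

**Theorem 3.** *Suppose that $\mathcal G$ has a complete core with at least three nodes, at least two of which are free. Then $\mathcal G$ is assignable if and only if every attached tree has at most $n/2$ nodes.*

*If every attached tree is a path rooted at one end, this condition is also equivalent to the existence of a convergent $W\in\mathcal S$ with $r_{\rm asym}(W)=0$.*

Some comments may help in reading these statements.

- Theorem 1 restricts the sizes of the connected sets, but not their shapes. All edges outside the triangle or clique may be bridges.
- Theorem 3 shows that the bound $n/2$ in Theorem 1 cannot be raised by even one node.
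- The results concern the asymptotic factor. The per-step factor $\|W-J\|_2$ and the intermediate errors may be large, and our proof does not give an efficient way to compute $W$.
- We do not classify all assignable graphs. Outside the class in Theorem 3, a gap remains between the sufficient and the necessary condition.

**Proof of Theorem 3.** We begin with sufficiency. Let $y,z$ be free nodes, and consider the trees at the other core nodes.

If there are at least three such trees, unite the two smallest sets repeatedly until three remain. Each union is connected and has at most $(n-2)/2$ nodes, so Theorem 1(b) applies. If there are two trees, add $y$ to the smaller one, which then has at most $n/2$ nodes, and use Theorem 1(a). If there is one tree, use Theorem 1(a) with $\{y\}$ as the second set.

Necessity is (3) with $q=1$. The statement about paths follows from (2) and Proposition 1(a) in Section 4. □

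## 3. Weights based on a spanning forest

This section proves Theorem 1. Choose a spanning tree in each connected set. Number the nodes of the triangle or clique $0,\ldots,k$, with $z=k$. We then have a spanning forest of trees $T_0,\ldots,T_k$, where $T_h$ has root $h$ and $n_h$ nodes, and $n_k=1$.

In case (a), $k=2$, and we number the nodes so that

$$n_0=\lceil (n-1)/2\rceil,\qquad n_1=\lfloor (n-1)/2\rfloor. \tag{4}$$

In case (b), $k=4$. We take $y=0$, so that $n_0=1$, and we may assume that

$$n_1\ge n_2\ge n_3,\qquad n_1\le n_2+n_3. \tag{5}$$

Indeed, if the last inequality fails, then $n_1\ge(n-1)/2$. In that event case (a) applies to the triangle $\{1,2,4\}$ and the sets $T_1$ and $T_0\cup T_2\cup T_3$.

### 3.1. A family of weight matrices

Let $C=(c_{ih})_{i,h=0}^k$ be a real lower triangular matrix with $c_{00}=(-1)^{n-1}$ and with last row $\mathbf 1^T$. Its rows define linear forms

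$$g_i(\mu)=\sum_{h=0}^i c_{ih}\mu_h.$$

We will choose $C$ in Section 3.3 so that the following conditions hold.

- **(C1)** $c_{ih}\ne0$ for $1\le h\le i\le k$, and no $g_i$ vanishes at an integer vector with $1\le\mu_h\le n_h$ for all $h$.
- **(C2)** $c_{j,j-1}\,c_{j-1,j-1}>0$ for $2\le j\le k$.

Let $\mathcal I$ consist of the forest edges and the indices $1,\ldots,k$. It has $N=n-1$ elements. Write $e_h$ for the unit vector of node $h$. For a forest edge $f=\{h,h'\}$, set $u_f=v_f=e_h-e_{h'}$. For $1\le j\le k$, set

$$u_j=-c_{jj}C^{-1}e_{j-1},\qquad v_j=e_j-e_0,$$

where $u_j$ is extended by zeros outside the clique. Since the last row of $C$ is $\mathbf 1^T$, all these vectors are orthogonal to $\mathbf 1$.

For $w\in\mathbf R^{\mathcal I}$, define

$$M(w)=\sum_{f\in\mathcal I}w_fu_fv_f^T,\qquad W=I+M(w). \tag{6}$$

Then $W\in\mathcal S$, its row and column sums are one, and its weights are symmetric outside the clique.

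Let $U,V$ have columns $u_f,v_f$, and let $B=V^TU$. Write $B_S$ for the principal minor of $B$ on $S\subseteq\mathcal I$, with $B_\emptyset=1$. Then $\det(sI-M(w))=s\chi_w(s)$, where

$$\chi_w(s)=\det(sI-\operatorname{diag}(w)B)=\sum_{j=0}^N a_j(w)s^{N-j},\qquad a_j(w)=(-1)^j\sum_{|S|=j}B_S\prod_{f\in S}w_f. \tag{7}$$

Let $\mathcal P$ be the set of monic real polynomials of degree $N$ that are positive on $[0,\infty)$. Through its coefficients, $\mathcal P$ is an open convex subset of $\mathbf R^N$. For a stable list $\lambda_1,\ldots,\lambda_N$, the polynomial $\prod_j(s+1-\lambda_j)$ belongs to $\mathcal P$. It therefore suffices to show that every member of $\mathcal P$ equals $\chi_w$ for some $w$.

We first compute the minors. For $S\subseteq\mathcal I$, let $F$ be its set of forest edges and let $R=S\cap\{1,\ldots,k\}$. Let $\mu_h$ be the size of the component of root $h$ in the graph with edge set $F$. Let $i\ge0$ be the largest integer with $\{1,\ldots,i\}\subseteq R$.

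**Lemma 1.** *For some $\gamma_S>0$,*

$$B_S=\gamma_S\,\frac{g_i(\mu)}{c_{00}}\prod_{[j,l]}\frac{c_{l,j-1}}{c_{j-1,j-1}}, \tag{8}$$

*where the product is over the maximal intervals $[j,l]$ of consecutive integers in $R\setminus\{1,\ldots,i\}$. In particular, (C1) implies that all principal minors of $B$ are nonzero.*

**Proof.** Taking a Schur complement gives

$$B_S=\det(U_F^TU_F)\det(V_R^T\Pi U_R),$$

where $\Pi$ averages a vector over each component of the graph with edge set $F$. The first factor is positive. Each component contains at most one root, so

$$v_h^T\Pi u_j=\frac{(u_j)_h}{\mu_h}-\frac{(u_j)_0}{\mu_0}.$$

Consider the matrix with columns $\mu$ and $u_j$ for $j\in R$, restricted to the rows $\{0\}\cup R$. Divide row $h$ by $\mu_h$, and subtract row $0$ from the others. This shows that its determinant is a positive multiple of $\det(V_R^T\Pi U_R)$.

Since $(u_j)_h=0$ for $h<j-1$, this matrix is block triangular. Its diagonal blocks correspond to $[0,i]$ and to the intervals in (8). To evaluate them, we use the following identity, valid for $m\le l$ and any vector $\xi$:

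$$\det\,[\,\xi,u_{m+1},\ldots,u_l\,]_{\text{rows }m,\ldots,l}=\frac1{c_{mm}}\sum_{h=m}^l c_{lh}\xi_h. \tag{9}$$

To prove (9), multiply on the left by the principal submatrix of $C$ on $[m,l]$. This turns $u_j$ into $-c_{jj}e_{j-1}$. Now expand along the last row, and divide by $c_{mm}\cdots c_{ll}$.

Apply (9) to the first block with $m=0$, $l=i$ and $\xi=\mu$. For an interval $[j,l]$, apply it with $m=j-1$ and $\xi=e_{j-1}$. This gives (8). Every such interval has $j\ge2$, so (C1) makes all factors nonzero. □

### 3.2. Widely separated weights

Assume (C1), and consider the open set

$$\Omega=\{w:\ w_f>0\text{ for all }f,\ \ \chi_w\in\mathcal P\}.$$

**Lemma 2.** *The map $w\mapsto\chi_w$ from $\Omega$ to $\mathcal P$ is proper.*

**Proof.** Take a sequence in $\Omega$ whose images converge to some $\chi\in\mathcal P$. If the sequence were unbounded, normalizing would give a limit point $\hat w\neq0$ with $a_j(\hat w)=0$ for all $j\ge1$, because $a_j$ is homogeneous of degree $j$. But if $S$ is the support of $\hat w$, then

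$$a_{|S|}(\hat w)=\pm B_S\prod_{f\in S}\hat w_f\ne0.$$

So the sequence is bounded. Any limit point satisfies $w\ge0$ and $\chi_w=\chi$. Since $\chi(0)=\pm B_{\mathcal I}\prod_fw_f$ is nonzero, this limit point belongs to $\Omega$. □

An ordering $f_1,\ldots,f_N$ of $\mathcal I$ is *alternating* if its initial sets $S_j=\{f_1,\ldots,f_j\}$ satisfy $(-1)^jB_{S_j}>0$ for all $j$. For $\delta>0$, let

$$\psi_\delta(s)=\sum_{j=0}^N\delta^{j(j-1)/2}s^{N-j}\in\mathcal P.$$

**Lemma 3.** *For all sufficiently small $\delta$, the positive solutions of $\chi_w=\psi_\delta$ correspond one to one to the alternating orderings. At the solution belonging to $f_1,\ldots,f_N$, the Jacobian of $w\mapsto\chi_w$ is nonsingular, and each ratio $w_{f_j}/\delta^{j-1}$ has a finite positive limit as $\delta\to0$.*

**Proof.** Fix an alternating ordering, and put $w_{f_j}=\delta^{j-1}y_j$. By (7), the equations become

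$$(-1)^jB_{S_j}\,y_1\cdots y_j+\delta R_j(y,\delta)=1,\qquad j=1,\ldots,N,$$

with polynomials $R_j$. At $\delta=0$, the unique solution is $y_j^*=-B_{S_{j-1}}/B_{S_j}>0$, and the Jacobian there is triangular and nonsingular. For small $\delta$, the implicit function theorem gives exactly one solution in a fixed neighborhood of $y^*$, and it is nonsingular. Different orderings give different solutions.

Suppose that there were further positive solutions along a sequence $\delta\to0$. Passing to a subsequence, assume that $w_{f_1}\ge\cdots\ge w_{f_N}$ for a fixed ordering, and that all ratios $w_{f_{j+1}}/w_{f_j}$ converge. Call $j$ a *break* if this ratio tends to zero, or if $j\in\{0,N\}$.

Put $P_j=w_{f_1}\cdots w_{f_j}$. By (7), $a_j=O(P_j)$ for every $j$. At a break we have, more precisely,

$$\delta^{j(j-1)/2}=a_j=\big((-1)^jB_{S_j}+o(1)\big)P_j. \tag{10}$$

Let $i<l$ be consecutive breaks. The weights $w_{f_{i+1}},\ldots,w_{f_l}$ are within constant factors of each other. So each has the order of $(P_l/P_i)^{1/(l-i)}$, which by (10) is $\delta^{(l+i-1)/2}$. On the other hand,

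$$\delta^i=a_{i+1}/a_i=O(w_{f_{i+1}}).$$

Thus $i\ge(l+i-1)/2$, which means $l=i+1$.

Every index is therefore a break. By (10), the ordering is alternating and $y\to y^*$. This contradicts the local uniqueness established above. □

### 3.3. Choice of the clique weights

Assume (C1) and (C2). We claim that every initial set of an alternating ordering has the following form, for some $i$. It consists of $1,\ldots,i$ and the edges of subtrees of $T_0,\ldots,T_i$ that contain their roots.

The empty set has this form. Suppose that $S$ has it; the next element must change the sign of $B_S$. By (8) and (C2), an index $j\ge i+2$ does not change the sign. Neither does a forest edge that leaves $\mu_0,\ldots,\mu_i$ unchanged. So the next element is either $i+1$ or an edge that attaches one new node to one of the subtrees. This proves the claim.

We record such a set by its *state* $(\mu_0,\ldots,\mu_i)$, and call $i$ its *level*. With $m=\mu_0+\cdots+\mu_i=|S|+1$, formula (8) turns the alternating condition into

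$$\operatorname{sign}g_i(\mu)=(-1)^{n-m}. \tag{11}$$

A *schedule* is a sequence of states from $(1)$ to $(n_0,\ldots,n_k)$, all satisfying (11), in which each step either raises one entry by one or appends the entry $1$. Every alternating ordering gives a schedule. Conversely, every schedule comes from an alternating ordering, obtained by growing each tree outward from its root.

**Lemma 4.** *There is a matrix $C$ satisfying (C1) and (C2) for which there is exactly one schedule.*

**Proof.** The forms $g_0$ and $g_k$ have constant sign. So a schedule must enter level $1$ in its first step and level $k$ in its last step. The initial and final states satisfy (11). We call a state positive or negative according to the sign of its form.

*The triangle.* Take

$$g_1=\mu_1-\mu_0+(-1)^n\frac{\mu_0}{2n}.$$

Conditions (C1) and (C2) hold, and $(1,1)$ satisfies (11). To change sign within level $1$, a step must raise $\mu_0$ from a positive state and $\mu_1$ from a negative state. This forces the sequence $(1,1),(2,1),(2,2),\ldots$ for even $n$, and $(1,1),(1,2),(2,2),\ldots$ for odd $n$. The signs along these sequences do alternate, and by (4) they reach $(n_0,n_1)$.

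*The five-node clique.* Here $\mu_0=1$ throughout, so we can use $c_{i0}$ as an arbitrary constant term in $g_i$. Put

$$L=n_3-1,\qquad \sigma=n_1+n_2-L,\qquad \alpha=\lceil\sigma/2\rceil,\qquad\beta=\lfloor\sigma/2\rfloor.$$

By (5), $2\le\sigma\le\min\{2n_1,\,2n_2+1\}$. Hence $1\le\alpha\le n_1$ and $1\le\beta\le n_2$, and the number $\nu=n_1-\alpha$ lies between $0$ and $L$. Also, $\sigma\equiv n-1\pmod2$. Set

$$\theta=\frac{2\nu+1}{2(L+1)},\qquad\eta=\frac1{4(L+1)},$$

so that $\theta>0$ and $\theta+\eta<1$. Define

$$\begin{aligned}
g_1&=\mu_1+(-1)^n n,\\
g_2&=\mu_1-\mu_2-(-1)^n/2,\\
g_3&=(\mu_3-1)-\theta(\mu_1-\alpha)-(1+\theta)(\mu_2-\beta)-\theta-\eta.
\end{aligned}$$

At integer points, $g_3$ is an odd multiple of $\eta$. Conditions (C1) and (C2) now follow by inspection.

The form $g_1$ has constant sign $(-1)^n$, as (11) requires for $m=2$. So the second step enters level $2$, with $(\mu_1,\mu_2)=(1,1)$, and this state satisfies (11).

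As for the triangle, the steps within level $2$ are forced and the signs alternate. The positive states have $(\mu_1,\mu_2)=(j,j)$ for odd $n$, and $(j+1,j)$ for even $n$. Thus $(\alpha,\beta)$ is a positive state of this sequence. Its predecessor at level $2$, if it has one, is $(\alpha-1,\beta)$.

Within level $3$, a step from a negative state must raise $\mu_3$, and a step from a positive state must raise $\mu_1$ or $\mu_2$. The level ends at a negative state, and $\mu_3$ is raised exactly $L$ times. There are two possibilities for its first state.

- If it is positive, the level has $2L+1$ steps, so it begins with $\mu_1+\mu_2=\sigma-1$. Then $(\mu_1,\mu_2,\mu_3)=(\alpha-1,\beta,1)$. But there $g_3=-\eta<0$, a contradiction.
- If it is negative, the level has $2L$ steps, so it begins at $(\alpha,\beta,1)$. There $g_3=-\theta-\eta$ is indeed negative.

After $2j$ steps at level $3$, the state is $(\alpha+i_j,\ \beta+j-i_j,\ 1+j)$ for some integer $i_j$, and

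$$g_3=i_j-(j+1)\theta-\eta.$$

For $j<L$, this value must lie in $(-1,0)$, because the next step adds one and must make it positive. Hence

$$i_j=\lfloor(j+1)\theta+\eta\rfloor. \tag{12}$$

For $j=L$, the final state requires $i_L=\nu$, which also agrees with (12). This proves uniqueness.

Conversely, (12) defines a sequence from $0$ to $\nu$ with increments $0$ or $1$. Along the resulting states, $g_3$ lies alternately in $(-1,0)$ and $(0,1)$. So the schedule exists. □

### 3.4. Isolating one solution

A schedule usually comes from many orderings, since a tree can be grown in many ways. Their contributions to the degree on all of $\Omega$ can cancel. We avoid this by working on a single component.

**Lemma 5.** *Let $C$ be as in Lemma 4. For small $\delta$, distinct positive solutions of $\chi_w=\psi_\delta$ lie in distinct connected components of $\Omega$.*

**Proof.** The *branch* of a forest edge $f$ consists of $f$ and all edges below it. Let $M_f$ be the principal submatrix of $M(w)$ on the nodes below $f$. None of these nodes is a root, so

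$$M_f=A_f\operatorname{diag}(w_h:\ h\text{ in the branch of }f)\,A_f^T,$$

where $A_f$ is the incidence matrix of the branch with the row of its top node deleted. This matrix is square and invertible. Hence $M_f$ is positive definite for $w\in\Omega$. By the Courant–Fischer theorem, its $i$th largest eigenvalue $\lambda_i(M_f)$ is within constant factors of the $i$th largest weight in the branch.

Let $f\ne f'$ have the same upper endpoint $a$. We claim that $M_f$ and $M_{f'}$ have no common eigenvalue when $w\in\Omega$. Suppose that $\lambda$ is one, and extend two corresponding eigenvectors by zeros. They have disjoint supports, and $M(w)-\lambda I$ maps each to a multiple of $e_a$. A nontrivial combination of them is therefore an eigenvector of $M(w)$. Since $\lambda>0$, this contradicts $\chi_w\in\mathcal P$.

It follows that the sign of every difference $\lambda_i(M_f)-\lambda_j(M_{f'})$ is constant on each component of $\Omega$. At a solution from Lemma 3 with $\delta$ small, this sign tells whether the $i$th edge of the first branch comes before the $j$th edge of the second in the ordering.

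So if two solutions lie in the same component, their orderings interleave any two sibling branches in the same pattern. In both orderings, each edge precedes all edges below it. By induction from the leaves, the orderings agree on every branch, and then on every tree $T_h$. They also have the same schedule, so they are equal. □

**Proof of Theorem 1.** We use a standard fact from degree theory [12]. Consider a proper smooth map between open subsets of $\mathbf R^N$, with connected target. The sum of the signs of its Jacobian over the preimage of a regular value is independent of that value. If this sum is nonzero, the map is onto.

Choose $C$ by Lemma 4, and take $\delta$ small. There is an alternating ordering, so by Lemma 3 the equation $\chi_w=\psi_\delta$ has a solution in $\Omega$. Let $\Omega_0$ be the component that contains it.

Since $\Omega_0$ is both open and closed in $\Omega$, the map $\Omega_0\to\mathcal P$ is proper by Lemma 2. By Lemmas 3 and 5, $\psi_\delta$ is a regular value with exactly one preimage in $\Omega_0$. The degree is therefore $\pm1$, and the map is onto $\mathcal P$. Formula (6) now gives the required weight matrix for every stable list. □

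## 4. Limits imposed by bridges

We show that a convergent matrix is self-adjoint, on an invariant subspace, for a form that is positive definite on a large subspace. The resulting eigenvalue counts are standard arguments of indefinite linear algebra; we include the details.

**Proof of Theorem 2.** Summing the row sums minus the column sums over one side of a bridge $\{i,j\}$ gives $W_{ij}=W_{ji}$. The only edges between nodes of $T$ are the edges of $T$. So the principal submatrix $A$ of $W$ on $T$ is symmetric.

Each of the $q$ components is adjacent to exactly one node of $T$, since otherwise an edge of $T$ would lie on a cycle. Let $D_i$ be the principal submatrix of $W$ on component $i$. By (1), the column and the row that connect this component to its node in $T$ are

$$b_i=(I-D_i)\mathbf 1,\qquad h_i^T=\mathbf 1^T(I-D_i).$$

Let $\mathcal K_i$ be the space of vectors $\phi(D_i)\mathbf 1$, where $\phi$ is a real polynomial. On it define

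$$\langle\phi(D_i)\mathbf 1,\ \psi(D_i)\mathbf 1\rangle_i=\mathbf 1^T\phi(D_i)\psi(D_i)\mathbf 1.$$

Polynomials in $D_i$ commute, so this is a well-defined symmetric bilinear form, and $D_i$ is self-adjoint for it. Moreover, $\langle b_i,\xi\rangle_i=h_i^T\xi$ and $\langle\mathbf 1,\mathbf 1\rangle_i>0$.

The space $\mathcal K=\mathbf R^p\oplus\mathcal K_1\oplus\cdots\oplus\mathcal K_q$ is invariant under $W$. The form

$$[x,y]=x_T^Ty_T+\sum_{i=1}^q\langle x_i,y_i\rangle_i$$

satisfies $[Wx,y]=[x,Wy]$ on $\mathcal K$. It is positive definite on the $(p+q)$-dimensional subspace of vectors that are constant on each of the $q$ components. Put $d=\dim\mathcal K$. It follows that

$$\dim\mathcal E\le d-p-q\quad\text{for every subspace $\mathcal E$ on which }[x,x]\le0. \tag{13}$$

The same holds for the Hermitian extension of the form to the complexification of $\mathcal K$.

In that complexification, let $\mathcal E$ be the sum of the generalized eigenspaces for eigenvalues with positive imaginary part. Let $\phi$ be the characteristic polynomial of $W$ on $\mathcal E$, and let $\bar\phi$ have the conjugate coefficients. Then $\bar\phi(W)$ is invertible on $\mathcal E$, and

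$$[x,\bar\phi(W)y]=[\phi(W)x,y]=0\qquad(x,y\in\mathcal E).$$

So the form vanishes on $\mathcal E$, and (13) applies. The quotient $\mathbf R^n/\mathcal K$ accounts for only $n-d$ further eigenvalues. This gives the bound $n-p-q$.

Finally, a stable list can have $\lfloor(n-1)/2\rfloor$ entries with positive imaginary part, which gives (3). □

For a path, the same form also limits the convergence factor. Part (b) below extends the linear case of the quadratic lower bound in [11] to a path attached to an arbitrary smaller network.

**Proposition 1.** *Let the bridge tree $T$ be a path with $p$ nodes, of which only one end has neighbors outside $T$. Put $m=n-p\ge1$, and let $W\in\mathcal S$ be convergent.*

*(a) If $r_{\rm asym}(W)=0$, then $p\le n/2$.*

*(b) If $\ell=\lfloor p/(2m+1)\rfloor-1\ge3$, then $r_{\rm asym}(W)\ge1-\pi^2/(\ell-1)^2$.*

**Proof.** Repeat the preceding construction with all outside nodes treated as one group, so that (13) holds with $q=1$. Let $\mathcal K_0=\mathcal K\cap\mathbf 1^\perp$, which is invariant under $W$.

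(a) The weights on the path are nonzero, since otherwise the eigenvalue $1$ would not be simple. So the cyclic subspace generated by the unit vector at the far end of the path contains all vectors supported on $T$. It also contains $\mathbf 1$, by (2). It therefore equals $\mathcal K$.

Consequently, $W$ acts on $\mathcal K_0$ as a single nilpotent Jordan block of size $d-1$. Let $j=\lceil(d-1)/2\rceil$. The form vanishes on $W^j\mathcal K_0$, because $[W^jx,W^jy]=[W^{2j}x,y]=0$ for $x,y\in\mathcal K_0$. This subspace has dimension $d-1-j$, so (13) gives $p\le j\le n/2$.

(b) Fix $r$ with $r_{\rm asym}(W)<r<1$. For $|\varepsilon|\le1/r$, the map $I-\varepsilon W$ is invertible on $\mathcal K_0$. The symmetric forms $[(I-\varepsilon W)x,y]$ on $\mathcal K_0$ therefore have constant rank, and hence constant inertia. By (13), each has at most $m-1$ negative squares.

Suppose that $A$ had $m+1$ eigenvalues greater than $r$. Its corresponding eigenvectors, extended by zeros, would span a space meeting $\mathcal K_0$ in dimension at least $m$. On that intersection the form with $\varepsilon=1/r$ would be negative definite, which is impossible. So $A$ has at most $m$ eigenvalues greater than $r$, and similarly at most $m$ less than $-r$.

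Choose $2m+1$ disjoint, pairwise nonadjacent segments of the path, each with $\ell$ nodes. Their submatrices form a block diagonal principal submatrix of $A$. By interlacing, one block has its whole spectrum in $[-r,r]$. Its entries then have magnitude at most one.

Number the nodes of this segment $0,\ldots,\ell-1$, and put $y_j=\sin(\pi j/(\ell-1))$, with $y=0$ elsewhere. The vector vanishes at both ends of the segment, and the interior rows sum to one. Hence

$$(1-r)\|y\|^2\le y^T(I-A)y=\sum_jA_{j,j+1}(y_j-y_{j+1})^2\le\frac{\pi^2}{(\ell-1)^2}\|y\|^2. \tag{14}$$

Letting $r$ decrease to $r_{\rm asym}(W)$ completes the proof. □

## 5. Examples

Take a path with $2h$ nodes, and join one more node to its two middle nodes. The resulting network has $n=2h+1$ nodes, one triangle and $n-3$ bridges.

Symmetric weights are slow on this network. For $h\ge4$, use the calculation in (14) with the vector $y_j=\sin(2\pi j/(h-1))$ on one half of the path. This vector is orthogonal to $\mathbf 1$, so every symmetric convergent matrix has

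$$r_{\rm asym}\ge1-\frac{4\pi^2}{(h-1)^2}.$$

By Theorem 1(a), allowing asymmetry on the three edges of the triangle reduces the optimal factor to zero. The average is then reached in $n-1$ steps. The diameter is $n-2$, so no algorithm that communicates only between neighbors can save more than one step.

For $n=5$, list the nodes along the path, with the extra node in the middle. With $\kappa=\sqrt{41}$, one solution is

$$W=\frac1{10}\begin{bmatrix}
0&10&0&0&0\\
10&0&1+\kappa&-1-\kappa&0\\
0&1-\kappa&4&5+\kappa&0\\
0&-1+\kappa&5-\kappa&1&5\\
0&0&0&5&5
\end{bmatrix}.$$

Its row and column sums are one, and its characteristic polynomial is $s^4(s-1)$. This matrix was found by direct calculation. It differs from the solutions in Section 3, which have negative weights on all forest edges.

### 5.1. A path attached to a complete graph

Identify one end of a path with $p$ nodes with a node of a complete graph on $k\ge3$ nodes, so that $n=p+k-1$. By Theorem 3, a fixed convergent matrix can compute the exact average in finitely many steps if and only if $p\le k-1$. When $p/k$ is large, Proposition 1(b) shows that the convergence time $1/\log(1/r_{\rm asym})$ is at least of order $(p/k)^2$, for any convergent real weights.

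## 6. Extensions

### 6.1. Well-connected cores

The partition in Theorem 1(b) exists automatically when the core is well connected and no attached tree is too large.

**Corollary 1.** *Suppose that $\mathcal G$ has a 5-connected core containing a five-node clique with two free nodes. If every attached tree has at most $n/6$ nodes, then $\mathcal G$ is assignable.*

**Proof.** We use the weighted Győri–Lovász theorem of Chen et al. [2], as stated in [1, Theorem 1.2]. For three parts it says the following. Let a 3-connected graph have positive integer node weights with maximum $\omega$. Choose three distinct nodes and three integer targets that sum to the total weight, each target being at least the weight of its node. Then the nodes can be partitioned into three connected sets, one containing each chosen node, whose weights exceed their targets by at most $\omega-1$.

Delete the two free clique nodes from the core, which leaves a 3-connected graph. Weight each remaining node by the size of its tree. Choose the other three clique nodes, and targets that sum to $n-2$ and differ by at most one. Since $n\ge6$, each target lies between $\lfloor n/6\rfloor$ and $n/3$. The resulting sets, together with their trees, have at most $n/3+n/6$ nodes each. So Theorem 1(b) applies. □

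### 6.2. Graph design by adding edges

Removing all bridges from a tree takes at least half as many new edges as the tree has leaves. For assignability, the number of new edges can be bounded in terms of the maximum degree alone.

**Corollary 2.** *If $n\ge5$ and $\mathcal G$ has a spanning tree of maximum degree $\Delta$, then $\mathcal G$ can be made assignable by adding at most $\Delta+8$ edges. For every $\Delta\ge2$, there are arbitrarily large trees of maximum degree $\Delta$ that need more than $\Delta/4$ new edges to become assignable.*

**Proof.** Delete two leaves $y,z$ of the spanning tree. Let $v$ be a centroid of the remaining tree. Removing $v$ leaves between two and $\Delta$ components, each with at most $(n-2)/2$ nodes.

Start with these components and $\{v\}$. While there are more than three sets, join the two smallest by an edge and unite them. This uses at most $\Delta-2$ edges and preserves the size bound. Then choose one node in each of the three sets, and complete these nodes and $y,z$ to a clique, using at most ten more edges. Theorem 1(b) applies.

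For the lower bound, attach $\Delta$ paths with $\ell\ge2$ nodes each to a central node, so that $n=\Delta\ell+1$. This tree violates (3). After $j\ge1$ edges are added, at least $\Delta-2j$ of the paths are untouched. The untouched paths and the center form a bridge tree with $q\ge1$. So (3) requires

$$(\Delta-2j)\ell+1\le(\Delta\ell+1)/2,$$

which gives $j>\Delta/4$. □

### 6.3. Memory at a single node

Olshevsky and Tsitsiklis [11] asked how much can be gained when nodes keep additional variables. For a fixed network with centrally designed weights, four additional variables in the entire network are enough for exact averaging.

**Corollary 3.** *Every connected graph has a time-invariant linear iteration that computes the exact average at all nodes in $n+3$ steps, after a rescaling of the initial values. One node stores five real numbers, and every other node stores one. Each edge carries at most one number in each direction per step.*

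**Proof.** Let $v$ be a centroid of a spanning tree. As above, collect the components left by its removal into at most three groups, each with at most $n/2$ nodes. Replace $v$ by a clique $\{a,b,c,y,z\}$, and attach the groups to $a$, $b$ and $c$ through the tree edges that previously ended at $v$. The new graph has $n+4$ nodes and satisfies Theorem 1(b).

Node $v$ simulates the five clique nodes. Every node multiplies its initial value by $(n+4)/n$, and $v$ divides the result equally among its five variables. The average on the new graph is then the required average, and (2) gives the number of steps. □
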